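# A sharp threshold for nearest neighbour descent in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour descent builds a $K$-nearest-neighbour graph by repeatedly comparing each point with the neighbours of its neighbours. Experiments show that it breaks down as the dimension grows. We locate the breakdown for $n$ uniform points on the sphere in dimension $d=\Theta(\log n)$. Above an explicit critical list size, the algorithm finds the exact graph in $O(\log_K n)$ rounds. Below it, any such number of rounds recovers a vanishing fraction of the neighbours, and a warm start beyond the stalling point stays trapped for ever. The critical size is always below $\sqrt n$, and its exponential rate tends to that of $(4/3)^{d/2}$ as the sample becomes dense. Near the threshold, the algorithm succeeds but needs arbitrarily large multiples of $\log_K n$ rounds, contrary to a conjecture of Baron and Darling.

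## 1 INTRODUCTION

Many methods for clustering, visualisation and manifold learning begin by joining each data point to its $K$ nearest neighbours. Exhaustive search takes quadratic time, so large applications rely on heuristics. A standard choice, used for example in UMAP (McInnes et al., 2018), is nearest neighbour descent (NND; Dong et al., 2011). Each point starts with a random list of $K$ others. In each round, it inspects the neighbours of its neighbours and keeps the best $K$.

The method has a well-documented weakness. Dong et al. (2011) found that its accuracy deteriorates in high dimension. Bratić et al. (2018) connected this to hubs, which are points appearing in very many lists. Baron and Darling (2019, 2022) obtained satisfactory results in experiments with $K>d$, and conjectured that $\lceil 2\log_K n\rceil$ rounds suffice whenever the algorithm works. To our knowledge, no analysis has determined how large $K$ must be in a given dimension, or how fast the lists improve. The difficulty is that NND draws no fresh randomness after initialisation, so every round reuses the edges that shaped the previous ones.

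We answer these questions for uniform data on a sphere of dimension $\Theta(\log n)$. The quality of every list follows one explicit scalar recursion. It follows that, on the exponential scale, *NND succeeds in a bounded number of rounds exactly when a typical edge of the true neighbour graph lies in many triangles*.

The main technical contribution is an inequality that controls every sequence of introductions by which two points can meet, however often it backtracks or reuses an edge. It shows that these dependencies never help the algorithm on the exponential scale.

**Related work** Dong et al. (2011) give a heuristic argument that treats the lists as independent and uniformly distributed. Baron and Darling (2019) prove convergence on Poisson data for a different algorithm, which uses prescribed search radii in place of best-$K$ selection. They also show that NND fails on generic ranking systems. Laarhoven (2018) and Prokhorenkova and Shekhovtsov (2020) study random spherical data, but analyse search in a neighbour graph that has already been built.

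Our proofs adapt rooted extension arguments (Spencer, 1990), moment bounds for subgraph counts (Janson et al., 2004), and the merging of witness sets in graph bootstrap percolation (Balogh et al., 2012). The partition in Appendix A.3 comes from the Dilworth truncation of a submodular function (Lovász, 1983).

## 2 LOCATING THE CRITICAL LIST SIZE

**Setup** Let $X_1,\dots,X_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. The *similarity* of $v$ and $w$ is $\langle X_v,X_w\rangle$. The *true neighbours* of $v$ are the $K$ other points most similar to it. We let $d\to\infty$ with
$$n=e^{\alpha d+o(d)},\qquad K=e^{\kappa d+o(d)},\qquad 0<\kappa<\alpha ,$$
so $\log_K n\to\alpha/\kappa$. We write w.h.p. for "with probability tending to one".

**Definition 1** (Nearest neighbour descent). The initial lists $B_0(v)$ are independent uniform $K$-subsets of $[n]\setminus\{v\}$. Let $G_t$ be the undirected graph joining each $v$ to the members of $B_t(v)$. In round $t+1$, each $v$ forms a candidate set that

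- contains $B_t(v)$, and $B_t(u)\setminus\{v\}$ for every $u\in B_t(v)$;
- contains only points at distance one or two from $v$ in $G_t$.

The list $B_{t+1}(v)$ consists of the $K$ candidates most similar to $v$.

Our results hold for every such choice of candidates. In particular, they hold with or without reverse neighbours. The *quality* of a list is
$$q_t(v)=\min_{w\in B_t(v)}\langle X_v,X_w\rangle .$$

**Question** For which $(\alpha,\kappa)$ does NND find the true neighbours, and after how many rounds?

**Main result** Write $J(x)=-\frac12\log(1-x^2)$. Two random points have similarity at least $x\in(0,1)$ with probability $e^{-J(x)d+o(d)}$. Define $c,\tau,\beta\in(0,1)$ by
$$J(c)=\kappa,\qquad J(\tau)=\alpha-\kappa,\qquad \beta=\frac{2c}{1+c}.$$
Thus $\tau$ is the limiting similarity of the $K$th true neighbour. Consider the recursion
$$\rho_0=0,\qquad \rho_{t+1}=\Phi(\rho_t),\qquad \Phi(\rho)=c+(1-c)\rho^2. \tag{1}$$
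Since $\Phi(\rho)-\rho=(1-\rho)\{c-(1-c)\rho\}$, the sequence increases strictly to $\rho_\infty=\min\{1,c/(1-c)\}$.

**Theorem 2.** For every fixed $t\ge1$ with $\rho_t\le\tau$,
$$\max_v|q_t(v)-\rho_t|\to0\quad\text{in probability.}$$

The recursion passes $\tau$ if and only if $c>\tau/(1+\tau)$. For fixed $\alpha$, increasing $\kappa$ increases $c$ and decreases $\tau$. The condition is therefore $\kappa>\kappa_*(\alpha)$, where the critical curve is
$$e^{2\alpha}=\frac{1+s}{(1-s)(1+2s)},\qquad e^{2\kappa_*}=\frac{(1+s)^2}{1+2s},\qquad 0<s<1. \tag{2}$$

**Theorem 3.**

(a) If $\kappa>\kappa_*(\alpha)$, let $T=\min\{t:\rho_t>\tau\}$. W.h.p. every list $B_T(v)$ is exactly the set of true neighbours of $v$, and the first $T$ rounds evaluate at most $n^{1+o(1)}K^2$ similarities.

(b) Fix $t\ge1$ with $\rho_t<\tau$. When $\kappa\le\kappa_*(\alpha)$, every $t$ qualifies. W.h.p. each list $B_t(v)$ contains at most a fraction
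$$\exp\big(-d\min\{\kappa,\ \beta(J(\tau)-J(\rho_t))\}+o(d)\big)$$
of the true neighbours of $v$.

Below the threshold, one might try to supply initial lists that are already better than $\rho_\infty$. A *warm start of quality* $\sigma\in(0,\tau)$ draws the lists independently given the data, with $B_0(v)$ a uniform $K$-subset of $\{w\ne v:\langle X_v,X_w\rangle\ge\sigma\}$. These sets all have more than $K$ members w.h.p.

**Theorem 4.** Let $\kappa<\kappa_*(\alpha)$ and use a warm start of quality $\sigma\in(\rho_\infty,\tau)$. Then
$$\sup_{t\ge0}\max_v|q_t(v)-\sigma|\to0\quad\text{in probability.}$$
W.h.p. the bound of Theorem 3(b), with $\sigma$ in place of $\rho_t$, holds simultaneously for all $t\ge0$.

**Approach** Suppose that $v$ and $w$ both have similarity $\rho$ to $u$. Their own similarity is $\rho^2+(1-\rho^2)r$, where $r$ is the cosine between their components orthogonal to $X_u$. If these components were independent and isotropic, the best $K$ of $K^2$ candidates would have $r\approx c$. This gives (1).

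To prove that the lists improve this fast, we find paths in $G_0$ whose geometry forces the algorithm to introduce their endpoints. To prove that they improve no faster, we give each small set of points an exponent, which measures the expected number of similar configurations. We then show that every edge the algorithm creates lies in a set of small exponent. The proofs are in the appendix.

**Model assumptions** Rounds are synchronous, and we do not model the subsampling or early stopping used in software. In the regime $d=\Theta(\log n)$, the critical list size is a non-trivial power of $n$.

**Relation to lattice sieving** As $\alpha\to\infty$, equation (2) gives $e^{2\kappa_*}\to4/3$. The same constant governs the heuristic list size of the lattice sieve of Nguyen and Vidick (2008). In both settings, progress requires pairs of directions less than $60^\circ$ apart. The sieve analysis assumes that the vectors remain uniformly distributed from round to round, whereas our theorems need no assumption on the intermediate lists.

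## 3 IMPLICATIONS

**List size and cost** On the critical curve, $\kappa_*=J(s/(1+s))<J(s)=\alpha-\kappa_*$. Hence $\kappa_*<\alpha/2$, and for every $\alpha$ a suitable $K$ gives exact recovery with polynomially fewer than $n^2$ evaluations. The saving disappears as $\alpha\to0$. Evaluating (2) gives the following rounded exponents.

| $d/\log_2 n$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Critical $K$ | $n^{0.166}$ | $n^{0.239}$ | $n^{0.304}$ | $n^{0.372}$ |
| $nK^2$ at the threshold | $n^{1.33}$ | $n^{1.48}$ | $n^{1.61}$ | $n^{1.74}$ |

**The number of rounds** Baron and Darling (2019, Section 3.1) leave informal the class of inputs on which NND "works". Their conjectured bound fails even when this is read as exact recovery w.h.p., and no other constant repairs it.

**Corollary 5.** For every $A>0$ there are $\alpha,\kappa$ such that, w.h.p., NND finds the exact graph in a bounded number of rounds, but each list holds only a fraction $n^{-\Omega(1)}$ of its true neighbours after $\lceil A\log_K n\rceil$ rounds.

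For example, take $c=1/3$ and $\tau=0.495$. Then $\lceil2\log_K n\rceil=7$ for large $d$, whereas $\rho_8\approx0.4936$ and $\rho_9\approx0.4958$. Almost no true neighbours have been found after eight rounds, and all have been found after nine.

**Triangles and hubs** Take two points of similarity $\tau$. By the volume formula for intersecting spherical caps (Becker et al., 2016), the expected number of sample points with similarity at least $\tau$ to both is
$$n\Big(1-\frac{2\tau^2}{1+\tau}\Big)^{d/2+o(d)}=\exp\Big(\Big\{\kappa-J\Big(\frac{\tau}{1+\tau}\Big)\Big\}d+o(d)\Big).$$
This exponent is positive exactly when $\kappa>\kappa_*$, which is the triangle criterion stated in the introduction. The proof also shows that, in the rounds covered by Theorem 3(b), all degrees are at most $Kn^{o(1)}$. On this scale, the failure occurs without hubs.

## 4 DISCUSSION

For uniform spherical data of logarithmic dimension, recursion (1) determines the progress of NND, its critical list size and its round count. Reverse neighbours change none of these on the exponential scale.

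One question remains open below the threshold. Theorem 3(b) covers any bounded number of rounds from a random start, and Theorem 4 covers unlimited rounds from an independent warm start. We have not proved failure after unlimited rounds from a random start. That appears to require a finer description of the lists as their quality approaches $\rho_\infty$. Our estimates also ignore factors $e^{o(d)}$, which can matter at the dimensions used in practice.

## A APPENDIX

### A.1 Technical details on Gram matrices

The configurations below have size bounded independently of $d$, so their vectors are almost surely linearly independent. Let $H(S)$ be half the log-determinant of the Gram matrix of $S$, with $H(\emptyset)=0$. For disjoint $A,B,C$, put
$$I(A;B\mid C)=H(A\cup C)+H(B\cup C)-H(A\cup B\cup C)-H(C).$$
This is a Gaussian mutual information. It equals $\sum_jJ(r_j)$, where $r_1\ge r_2\ge\cdots$ are the cosines of the principal angles between the spans of $A$ and $B$, after projection orthogonally to the span of $C$.

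When $C=\emptyset$, write $I(A;B)$ and set $\operatorname{cor}(A,B)=r_1$. This is the largest inner product between unit vectors in the two spans. We use four standard facts.

**(G1)** $I(A;B\mid C)$ is nonnegative and increases with $A$ and $B$. Also, $I(A;B)\le I(A;C)+I(A;B\mid C)$.

**(G2)** For nonempty $A'\subseteq A$ and $B'\subseteq B$,
$$I(A;B)-I(A';B')\ge J(\operatorname{cor}(A,B))-J(\operatorname{cor}(A',B'))\ge0 .$$
Indeed, the $r_j$ are singular values, and passing to a submatrix cannot increase any of them.

**(G3)** For fixed index sets $Z\subseteq S$ and fixed real $h$,
$$\mathbb P\{H(S)-H(Z)\le-h\mid X_Z\}\le e^{-hd+o(d)} .$$
To see this, write $H(S)-H(Z)=\sum_j\log D_j$, where $D_j$ is the distance from a new point to the span of its $l<|S|$ predecessors. Conditionally on them, $D_j^2$ has law $\mathrm{Beta}((d-l)/2,l/2)$, or equals one if $l=0$. Hence $\mathbb E D_j^{-(d-|S|)}=d^{O(1)}$, and Markov's inequality applies.

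**(G4)** The off-diagonal entries of the Gram matrix $\Gamma$ of $k$ uniform points have density $e^{o(d)}(\det\Gamma)^{(d-k-1)/2}$ on the positive definite correlation matrices, where the first factor is a normalising constant (Muirhead, 1982, Chapter 5).

Fix $x\in(0,\tau)$. By (G4) and Chernoff's bound, w.h.p. every point has $e^{(\alpha-J(x))d+o(d)}>K$ others at similarity at least $x$. Define $\tau_{\max}\in(0,1)$ by $J(\tau_{\max})=3\alpha$. A union bound shows that w.h.p. no pair has similarity above $\tau_{\max}$. Thus, for every $\varepsilon>0$, w.h.p.
$$\text{all true neighbours have similarity in }[\tau-\varepsilon,\tau_{\max}]. \tag{3}$$

In A.2–A.4 we treat the two initialisations together, taking $\sigma=0$ for the random start. Put $\lambda=\alpha-\kappa-J(\sigma)>0$. Let $e(S)$ count the edges of $G_0$ inside $S$, and let $e(A,B)$ count those between disjoint sets $A$ and $B$. Define the *exponent*
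$$f(S)=\alpha|S|-\lambda e(S)+H(S).$$
Directly from the definitions,
$$f(A\cup B)+f(A\cap B)=f(A)+f(B)-I(A\setminus B;B\setminus A\mid A\cap B)-\lambda e(A\setminus B,B\setminus A). \tag{4}$$
In particular, $f$ is submodular.

### A.2 Counting sets of small exponent

Call $S$ *$y$-light* if $f(S)-f(Z)\le y$ for every nonempty $Z\subseteq S$.

**Lemma 6.** Fix an integer $M$ and $\eta>0$. W.h.p.:

(i) every set of at most $M$ points has $f(S)\ge-1$;

(ii) for every $y\in[0,\kappa+1]$, each point lies in at most $e^{(y+\eta/2)d}$ sets of at most $M$ points that are $y$-light.

*Proof.* Given the data, any bounded number $j$ of specified pairs are all edges of $G_0$ with probability at most $e^{-\lambda jd+o(d)}$. For a warm start, this holds on the high-probability event that every cap of similarity $\sigma$ about a data point has at least half its expected population. We restrict all expectations to that event.

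For (i), specify $k$ points and $j$ edges among them. By (G3), the inequality $k\alpha-j\lambda+H(S)<-1$ has probability at most $e^{-(k\alpha-j\lambda+1)d+o(d)}$. Multiplying by $n^ke^{-\lambda jd+o(d)}$ and summing over the boundedly many edge patterns gives $e^{-d+o(d)}$.

For (ii), fix $v$ and $y$, and let $N$ count the sets in question. Expand $\mathbb EN^\ell$, for fixed $\ell$, as a sum over sequences $S_1,\dots,S_\ell$ with specified edge sets. Given the first $i-1$ sets, there are boundedly many choices for
$$Z=S_i\cap(\{v\}\cup S_1\cup\dots\cup S_{i-1})$$
and for the edge pattern of $S_i$.

Suppose that $S_i\setminus Z$ has $k$ points and is incident to $j$ of the specified edges of $S_i$. These points and edges are new. Lightness requires $H(S_i)-H(Z)\le y-k\alpha+j\lambda$. By (G3), summing over $S_i$ contributes a factor of at most
$$n^k\,e^{-\lambda jd}\,e^{(y-k\alpha+j\lambda)d+o(d)}=e^{yd+o(d)} .$$
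Hence $\mathbb EN^\ell\le e^{\ell yd+o(d)}$. Taking $\ell>4\alpha/\eta$, Markov's inequality gives $N\le e^{(y+\eta/4)d}$ for all $v$, w.h.p. Apply this on a finite grid of values of $y$ with spacing $\eta/4$. ∎

### A.3 Merging witness sets

Fix $\eta\in(0,1)$, and put
$$a=\alpha+\eta,\qquad m=\lceil(\alpha+\kappa+3)/\eta\rceil,\qquad f_\eta(S)=f(S)+\eta|S| .$$
The argument in this subsection is deterministic on the event of Lemma 6 with $M=2m$.

We first group together points that form unusually rare configurations. Among partitions of $[n]$ into parts of size at most $2m$, choose one minimising $\sum_D\{f_\eta(D)-a\}$. Call its parts *blocks*. A singleton contributes zero to this sum. Splitting a block into a subset and singletons therefore shows that
$$f_\eta(D)\le f_\eta(Y)\ \text{ for }\emptyset\ne Y\subseteq D,\qquad\text{and in particular } f_\eta(D)\le a. \tag{5}$$

A *cluster* is a nonempty union of blocks with at most $2m$ points. For a cluster $S$, define
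$$F(S)=f_\eta(S)+\sum_{\text{blocks }D\subseteq S}\{a-f_\eta(D)\},$$
and set $F(\emptyset)=0$. We will use three properties.

- $F$ satisfies (4), because $F-f$ is additive over blocks.
- $F=a$ on blocks, and $F\ge a$ on all clusters. Otherwise, merging the blocks of a cluster would improve the partition.
- A cluster with $F(S)\le a+\kappa+1$ has at most $m$ points, because $F(S)\ge f_\eta(S)\ge\eta|S|-1$.

For disjoint clusters $Z,Z'$ contained in a cluster $S$, write
$$\Delta(S;Z,Z')=F(S)-F(Z)-F(Z')+a .$$
Call a cluster $W$ *$(\rho,\delta)$-good* if

1. $F(W)\le a+\kappa+\delta$; and
2. for all disjoint clusters $Z,Z'\subseteq W$, some cluster $S$ with $Z\cup Z'\subseteq S\subseteq W$ satisfies
$$\Delta(S;Z,Z')\le\kappa+\delta-\beta\{J(\operatorname{cor}(Z,Z'))-J(\rho)\}.$$

A single block is good whenever $\delta\ge0$.

**Lemma 7.** Let $0\le\rho\le\rho'<1$ and $0\le\delta\le1$, and put
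$$\delta'=\max\Big\{\delta,\ 2\delta+\frac\beta2\log\frac{1-\rho'}{1-\Phi(\rho)}\Big\}. \tag{6}$$
Let $W_1,W_2$ be intersecting $(\rho,\delta)$-good clusters. Any two points $v,w\in W_1\cup W_2$ of similarity at least $\rho'$ lie in a $(\rho',\delta')$-good cluster.

*Proof.* Each $W_i$ has at most $m$ points, so $U=W_1\cup W_2$ is a cluster. Take disjoint clusters $Z,Z'\subseteq U$ with $x=\operatorname{cor}(Z,Z')\ge\rho'$. We claim that some cluster $S$ with $Z\cup Z'\subseteq S\subseteq U$ satisfies
$$\Delta(S;Z,Z')\le\kappa+\delta'-\beta\{J(x)-J(\rho')\}. \tag{7}$$

*Case 1: $Z$ and $Z'$ meet the same $W_i$.* Put $Y=Z\cap W_i$ and $Y'=Z'\cap W_i$. Let $S_0$ be supplied by the goodness of $W_i$ for $Y,Y'$, and take $S=S_0\cup Z\cup Z'$. Submodularity gives
$$F(S)\le F(S_0)+F(Z\cup Z')-F(Y\cup Y').$$
Expand the last two terms by (4), and use $e(Z,Z')\ge e(Y,Y')$. This yields
$$\Delta(S;Z,Z')\le\Delta(S_0;Y,Y')-\{I(Z;Z')-I(Y;Y')\}.$$
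By (G2) and $\beta\le1$, the right side is at most $\kappa+\delta-\beta\{J(x)-J(\rho)\}$. This implies (7).

*Case 2: they do not.* After relabelling, $Z\subseteq W_1\setminus W_2$ and $Z'\subseteq W_2\setminus W_1$. Put $W_0=W_1\cap W_2$. Choose unit vectors $z,z'$ in the spans of $Z,Z'$ with $\langle z,z'\rangle=x$. Let $b,b'$ be the norms of their projections on the span of $W_0$, and let $r$ be the cosine between their residuals. By symmetry, assume $b\le b'$.

With $g=\sqrt{(1-b^2)(1-b'^2)}$, we have $x\le bb'+rg\le1-g+rg$. Therefore
$$1-x\ge(1-r)(1-b'^2). \tag{8}$$

Apply the goodness of $W_2$ to the pair $W_0,Z'$. Since $\operatorname{cor}(W_0,Z')\ge b'$, we obtain $S'$ with $W_0\cup Z'\subseteq S'\subseteq W_2$ and
$$F(S')-F(W_0)\le F(Z')-a+\kappa+\delta-\beta\{J(b')-J(\rho)\}.$$
Take $S=W_1\cup S'$. We have $W_1\cap S'=W_0$, and the conditional information in (4) is at least $J(r)$. Hence
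$$F(S)\le F(W_1)+F(S')-F(W_0)-J(r).$$
Also $F(W_1)\le a+\kappa+\delta\le F(Z)+\kappa+\delta$. Combining these bounds with (8),
$$\Delta(S;Z,Z')\le2\kappa+2\delta+\frac\beta2\log\frac{1-x}{1-\rho^2}+\frac12\big\{(1-\beta)\log(1-r)+\log(1+r)\big\}.$$

The last term is concave in $r$ and is maximised at $r=\beta/(2-\beta)=c$. Its maximum is $-\kappa-\frac\beta2\log(1-c)$. Since $(1-c)(1-\rho^2)=1-\Phi(\rho)$, we get
$$\Delta(S;Z,Z')\le\kappa+2\delta+\frac\beta2\log\frac{1-x}{1-\Phi(\rho)}\le\kappa+\delta'+\frac\beta2\log\frac{1-x}{1-\rho'} .$$
For $x\ge\rho'$ we have $(1-x)/(1-\rho')\le(1-x^2)/(1-\rho'^2)$, which proves (7).

*Choosing the new cluster.* If $v$ and $w$ share a block, use that block. Otherwise, let $W$ minimise $F$ among clusters in $U$ containing both points. Applying (7) to their two blocks shows that $F(W)\le a+\kappa+\delta'$.

It remains to check the second condition for disjoint clusters $Z,Z'\subseteq W$. If $\operatorname{cor}(Z,Z')<\rho'$, take $S=W$, for which $\Delta\le F(W)-a\le\kappa+\delta'$. Otherwise take $S$ from (7). Submodularity and the minimality of $F(W)$ give
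$$F(S\cap W)\le F(S)+F(W)-F(S\cup W)\le F(S).$$
So $S\cap W$ also satisfies (7), and it lies in $W$. ∎

### A.4 An upper bound on progress

**Proposition 8.** Fix $\eta\in(0,1)$ and $\sigma=\sigma_0\le\sigma_1\le\cdots$, all less than one. Put $\delta_0=\eta$, and obtain $\delta_{s+1}$ from (6) with $(\rho,\rho',\delta)=(\sigma_s,\sigma_{s+1},\delta_s)$. W.h.p. the following holds simultaneously for all $t\ge0$.

Suppose $\delta_t\le1$ and, for $1\le s\le t$, every edge of $G_s$ has similarity at least $\sigma_s$. Then, for every $x\in[\sigma_t,1)$, each point has at most $e^{(y+\eta)d}$ neighbours in $G_t$ of similarity at least $x$, where
$$y=\max\{0,\ \kappa+\delta_t-\beta(J(x)-J(\sigma_t))\}.$$

*Proof.* We show by induction that both ends of every edge of $G_s$, $s\le t$, lie in a $(\sigma_s,\delta_s)$-good cluster.

An edge of $G_0$ within a block lies in that block. For an edge between distinct blocks $D,D'$, put $x_0=\operatorname{cor}(D,D')\ge\sigma$. Equation (4) gives
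$$F(D\cup D')\le2a-\lambda-J(x_0)=a+\kappa+\eta-\{J(x_0)-J(\sigma)\},$$
so $D\cup D'$ is $(\sigma,\eta)$-good.

The ends of an edge of $G_{s+1}$ are joined by one or two edges of $G_s$. Apply Lemma 7 to the clusters of those edges, taking $W_1=W_2$ if there is only one. This completes the induction.

Now let $vw$ be an edge of $G_t$ of similarity at least $x$. There is a cluster $S\ni v,w$ with $F(S)-a\le y$: take their common block if there is one, and otherwise apply goodness to their two blocks.

We check that $S$ is $y$-light. For nonempty $Z\subseteq S$, let $\bar Z$ be the union of the blocks meeting $Z$. Adding these blocks one at a time, submodularity and (5) give $f_\eta(\bar Z)\le f_\eta(Z)$. Consequently
$$f(S)-f(Z)\le f_\eta(S)-f_\eta(\bar Z)\le F(S)-F(\bar Z)\le y .$$
By Lemma 6, there are at most $2m\,e^{(y+\eta/2)d}$ possible points $w$ for each $v$. ∎

### A.5 Paths that force an introduction

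In this subsection and the next, the start is random. Let $\Gamma$ be a positive definite correlation matrix indexed by a path $0,1,\dots,L$. Define $f$ on subsets of this path as in A.1, using $\Gamma$, the path edges and $\lambda=\alpha-\kappa$.

We construct matrices $\Gamma_t$ on paths of length $2^t$, whose endpoints have inner product $\rho_t$. Let $\Gamma_0$ describe two orthogonal unit vectors.

Given $\Gamma_t$ and $r\in(0,1)$, take two copies: $R_1$ from $v$ to $u$, and $R_2$ from $u$ to $w$. Position them so that the components of $v$ and $w$ orthogonal to $u$ have cosine $r$. Make the part of $\operatorname{span}R_1$ orthogonal to $u,v$ orthogonal to all of $R_2$, and likewise with the copies exchanged. Call the resulting positive definite matrix $\Gamma_{t+1}^{(r)}$. By construction,
$$\langle v,w\rangle=r+(1-r)\rho_t^2,\qquad I(R_1\setminus u;R_2\setminus u\mid u)=J(r).$$
Set $\Gamma_{t+1}=\Gamma^{(c)}_{t+1}$. A set is *crossing* if it meets both $R_1\setminus u$ and $R_2\setminus u$.

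**Lemma 9.** Suppose $\rho_t\le\tau$.

(i) In $\Gamma_t$, off-diagonal entries have absolute value at most $\rho_t$, and $f(S)\ge\alpha+\kappa$ whenever $|S|\ge2$.

(ii) In $\Gamma^{(r)}_{t+1}$, crossing pairs have absolute inner product at most $r+(1-r)\rho_t^2$. Crossing sets with at least three points have $f(S)\ge\alpha+2\kappa-J(r)$.

*Proof.* Part (i) holds for $t=0$. We first derive (ii) from (i). If a crossing pair has absolute inner products $b,b'\le\rho_t$ with $u$, its own absolute inner product is at most
$$bb'+r\sqrt{(1-b^2)(1-b'^2)}\le r+(1-r)bb' .$$

For a larger crossing set, put $S_i=S\cap R_i$. If $u\in S$, then (4) and (G1) give
$$f(S)\ge f(S_1)+f(S_2)-\alpha-J(r)\ge\alpha+2\kappa-J(r).$$
If $u\notin S$, assume by symmetry that $|S_2|\ge2$. Part (i) gives
$$\alpha+\kappa\le f(S_1\cup u)\le f(S_1)+\alpha-I(S_1;u).$$
Since $I(S_1;S_2)\le I(S_1;u)+J(r)$,
$$f(S)=f(S_1)+f(S_2)-I(S_1;S_2)\ge\kappa+f(S_2)-J(r)\ge\alpha+2\kappa-J(r).$$

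Finally, suppose $\rho_{t+1}\le\tau$ and take $r=c$. The entry bound in (i) follows for $t+1$. Crossing pairs have $f\ge2\alpha-J(\tau)=\alpha+\kappa$, larger crossing sets have $f\ge\alpha+\kappa$ by (ii), and all other sets lie in one copy of $\Gamma_t$. ∎

A *$\xi$-copy* of $\Gamma$ is a sequence of distinct points $v_0,\dots,v_L$ with $v_{j+1}\in B_0(v_j)$, whose Gram matrix is entrywise within $\xi$ of $\Gamma$.

**Lemma 10.** Fix $\Gamma$ with $L\ge2$. The following hold for every sufficiently small $\xi>0$.

(a) If $f(S)>\alpha+\kappa\mathbf 1\{L\in S\}$ for all $S\supsetneq\{0\}$, then w.h.p. every point starts $\xi$-copies with at least $K$ distinct endpoints.

(b) If $f(S)>f(\{0,L\})$ for all $S\supsetneq\{0,L\}$, then w.h.p. every ordered pair whose similarity is within $\xi$ of $\Gamma_{0L}$ is joined by a $\xi$-copy.

*Proof.* Generate $B_0(v)$ by giving the arcs out of $v$ independent uniform labels in $[0,1]$ and keeping the $K$ smallest. W.h.p. every arc with label at most $K/(2n)$ is kept. It is therefore enough to work with independent arcs of probability $K/(2n)$.

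Let the root set $R$ be $\{0\}$ in (a) and $\{0,L\}$ in (b). Let $\gamma>0$ be the smallest margin in the assumed inequalities. Fix the root points and condition on their positions.

Divide the other points into $\lceil e^{\gamma d/(2L)}\rceil$ equal batches, discarding any remainder. Within each batch, take disjoint equal pools for the non-root positions. In (a), further split the pool for position $L$ into $K$ equal parts, fix $k\in[K]$, and use only its $k$th part. These pools are exponentially large, since $\gamma\le\alpha$, and $\gamma\le\alpha-\kappa$ in (a).

Let $N$ count the copies in one batch that respect the pools. For $R\subseteq Z\subseteq P=\{0,\dots,L\}$, put
$$\mu_Z=\exp\Big(d\Big\{f(Z)-f(R)-\kappa\mathbf 1\{L\in Z\setminus R\}-\frac{\gamma|Z\setminus R|}{2L}\Big\}\Big)\ \ge1 .$$

Given positions for $Z$ whose Gram matrix is within tolerance, (G4) shows that the remaining positions are within tolerance with probability
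$$\exp\big(d\{H(P)-H(Z)+O(\xi)+o(1)\}\big).$$
Two copies can share points only at identical positions. If they share exactly the positions $Z$, they share exactly the arcs inside $Z$. Hence, for large $d$ and some $\zeta=O(\xi)$,
$$\mathbb EN\ge e^{-\zeta d}\mu_P,\qquad \mathbb EN^2\le\mathbb EN\sum_{R\subseteq Z\subseteq P}e^{\zeta d}\frac{\mu_P}{\mu_Z}.$$
It follows that $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge2^{-L}e^{-2\zeta d}$.

Every path arc has a non-root end, so the batches are independent given the roots. If $2\zeta<\gamma/(2L)$, they all fail with probability at most $\exp(-e^{\Omega(d)})$. A union bound over the roots and $k$ completes the proof. ∎

### A.6 Proof of Theorem 2

We use induction. Suppose $\rho_t\le\tau$ and the theorem holds in rounds $1,\dots,t$, which is vacuous for $t=0$.

*Copies produce candidates.* In $\Gamma^{(r)}_{t+1}$, call $(j2^s,(j+1)2^s)$ a chord of level $s$. For $1\le s\le t$, its entry is $\rho_s$. Increase these entries by a small $\theta>0$. This preserves positive definiteness, the endpoint entry, and any strict inequalities needed in Lemma 10.

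W.h.p. $q_s(v)<\rho_s+\theta/2$ for all $v$ and $1\le s\le t$. Consider a $\xi$-copy of the modified matrix, with $\xi<\theta/2$. Its path arcs are in the initial lists. If both halves of a level-$s$ chord are in the lists of round $s-1$, its right end is a candidate for its left end in round $s$. Its similarity exceeds the quality of the resulting list, so it is kept. By induction on $s$, the last point of the copy is a candidate for the first in round $t+1$.

*Lower bound.* Suppose $\rho_{t+1}\le\tau$, and take $r\in(0,c)$. By Lemma 9, every crossing set in $\Gamma^{(r)}_{t+1}$ has $f>\alpha+\kappa$. A non-crossing set strictly containing the first point omits the last, and has $f\ge\alpha+\kappa>\alpha$.

Lemma 10(a) therefore gives every point at least $K$ candidates of similarity at least $r+(1-r)\rho_t^2-\xi$. Taking $r$ close to $c$ and $\xi$ small shows that, for every $\varepsilon>0$, w.h.p. $\min_vq_{t+1}(v)\ge\rho_{t+1}-\varepsilon$.

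*Upper bound.* Apply Proposition 8 with $\sigma_0=0$ and $\sigma_s=\rho_s-\eta$ for $s\ge1$. Its hypothesis on the edges holds w.h.p. through round $t+1$, by the lower bounds. Since $\rho_{s+1}=\Phi(\rho_s)$, we have $\delta_{t+1}\to0$ as $\eta\to0$. Thus, for fixed $x\in[\rho_{t+1},1)$, w.h.p. each point has at most
$$\exp\big(d\max\{0,\ \kappa-\beta(J(x)-J(\rho_{t+1}))\}+o(d)\big) \tag{9}$$
neighbours in $G_{t+1}$ of similarity at least $x$. If $x>\rho_{t+1}$, this is less than $K$, so $\max_vq_{t+1}(v)<x$. This completes the induction. ∎

Taking $x=\sigma_{t+1}$ in Proposition 8 also shows that $G_{t+1}$ has maximum degree at most $Ke^{o(d)}$.

### A.7 Proof of Theorem 3

For (a), put $t=T-1$, so that $\rho_t\le\tau<\rho_{t+1}$. For $x\in[\tau,\tau_{\max}]$, let
$$r(x)=\frac{x-\rho_t^2}{1-\rho_t^2}\in(0,1).$$
The endpoints of $\Gamma^{(r(x))}_{t+1}$ have inner product $x$, and $r(\tau)<c$. Moreover,
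$$J(x)-J(r(x))=\frac12\log\Big(1-\frac{2\rho_t^2}{1+x}\Big)-\log(1-\rho_t^2)$$
is nondecreasing in $x$. By Lemma 9, every $S\supsetneq\{0,L\}$ therefore satisfies
$$f(S)-f(\{0,L\})\ge2\kappa-\alpha+J(x)-J(r(x))\ge\kappa-J(r(\tau))>0 .$$

Modify the chords as in A.6 and apply Lemma 10(b). W.h.p. every pair with similarity in some fixed open interval about $x$ becomes a candidate pair in round $T$. Finitely many such intervals cover $[\tau,\tau_{\max}]$, and hence cover $[\tau-\varepsilon,\tau_{\max}]$ for some $\varepsilon>0$. By (3), every true neighbour is a candidate in round $T$, so the lists are exact.

The graphs $G_1,\dots,G_{T-1}$ have maximum degree at most $Ke^{o(d)}$. So does $G_0$, by Chernoff's bound. Each of the $T$ rounds therefore has at most $nK^2e^{o(d)}$ candidates in total.

For (b), apply (9) in round $t$ with $x=\tau-\varepsilon$, use (3), divide by $K$, and let $\varepsilon\to0$. ∎

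### A.8 Proof of Theorem 4

Current list entries are always candidates, so quality never decreases. Every edge in every round thus has similarity at least $\sigma$. Since $\rho_\infty<\sigma<1$, we have $\Phi(\sigma)<\sigma$, and
$$\gamma=\frac\beta2\log\frac{1-\Phi(\sigma)}{1-\sigma}>0 .$$

Apply Proposition 8 with $\sigma_s=\sigma$ for all $s$, and with $\eta<\min\{1,\gamma\}$. Recursion (6) becomes $\delta_{s+1}=\max\{\delta_s,2\delta_s-\gamma\}$, so $\delta_s=\eta$ for every $s$. The proposition therefore applies to all rounds simultaneously.

Letting $\eta\to0$ gives (9), with $\sigma$ in place of $\rho_{t+1}$, uniformly in $t$. Taking $x=\sigma+\varepsilon$ bounds the qualities. Taking $x=\tau-\varepsilon$ and using (3) bounds the fraction of true neighbours. ∎

### A.9 Proof of Corollary 5

Fix $\kappa=J(1/3)$, so that $\rho_\infty=1/2$. Put $\alpha=\kappa+J(\tau)$ with $\tau<1/2$. Then $\alpha/\kappa<C:=1+J(1/2)/\kappa$.

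The sequence $(\rho_t)$ does not depend on $\tau$, and each term is below $1/2$. We can therefore choose $\tau\in(\rho_{\lceil AC\rceil},1/2)$. Theorem 3(a) gives exact recovery in a bounded number of rounds, while Theorem 3(b) applies to every round up to $\lceil AC\rceil$. For large $d$, these include round $\lceil A\log_K n\rceil$. ∎
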